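# Exact rational solutions of generic second-order conic optimization problems without strict complementarity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask for which optimal partitions an approximate solution of a primal and dual nondegenerate second-order conic optimization problem can be rounded to an exact one. Under strict complementarity, the solution of a generic problem has algebraic degree at least $2^r$, where $r$ counts the cones of dimension at least three on which both the primal and the dual solution are nonzero. We compute this degree exactly. When strict complementarity fails, we prove that the solution lies in the field generated by the data, except on a lower-dimensional subset of the problems with the given partition. For rational data outside this subset, the solution has polynomial bit size, is obtained by rounding a central solution, and can be computed exactly in polynomial time in the Turing model. The exceptional subset cannot be removed. The results without strict complementarity extend to semidefinite optimization.

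**KEYWORDS** Second-order conic optimization; optimal partition; strict complementarity; finite termination; algebraic degree; bit complexity

**AMS CLASSIFICATION** 90C22, 90C51, 90C60, 11G50

## 1. Introduction

A second-order conic optimization (SOCO) problem is posed over a product $\mathcal L:=\mathbb L^{n_1}\times\dots\times\mathbb L^{n_p}\subset\mathbb R^n$ of the cones
$$\mathbb L^{n_i}:=\{x^i\in\mathbb R^{n_i}\mid x^i_1\ge\|x^i_{2:n_i}\|\}.$$
An instance consists of $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, and it defines the pair
$$\text{(P)}\quad\min\{c^Tx\mid Ax=b,\ x\in\mathcal L\},\qquad\text{(D)}\quad\max\{b^Ty\mid A^Ty+s=c,\ s\in\mathcal L\}.$$

In linear optimization, a sufficiently accurate interior solution can be rounded to an exact optimal solution [13, 22]. For SOCO, Mohammad-Nezhad and Terlaky [16] used the optimal partition $(\mathcal B,\mathcal N,\mathcal R,\mathcal T)$ to make Newton's method converge quadratically on nondegenerate problems that fail strict complementarity, that is, with $\mathcal T\ne\emptyset$. They observed that linear algebra gives the exact solution if $\mathcal R=\emptyset$. They also showed that $\mathcal T\ne\emptyset$ forces $\mathcal R\ne\emptyset$, so this shortcut never applies to the problems for which their method was designed. We therefore ask: *for which optimal partitions can the iteration be finished by rounding?*

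Earlier work suggests a pessimistic answer. Generic SOCO and semidefinite optimization (SDO) problems have solutions of high algebraic degree [18, 19], and rational solutions may need exponentially many bits [20]. Exact SDO feasibility is decidable in polynomial time for a fixed number of variables [21], and in expected polynomial time after a random perturbation [23]. The rounding procedure of [17] for SDO returns approximate solutions. The failure of strict complementarity has been studied as a further obstacle, both to fast convergence [15, 16] and in particular families of problems [5].

In this paper we show that, generically, this failure is what makes rounding possible. The problem $\max\{b^Ty\mid\|y\|\le1\}$ illustrates why. Its solution $b/\|b\|$ is usually irrational. Now add a constraint $a^Ty\le\alpha$, with $\alpha\ne0$, that is active but has a zero multiplier. Then $\|b\|=a^Tb/\alpha$, and the solution is $\alpha b/(a^Tb)$. Our results are as follows, with two-dimensional cones split into half-lines.

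- If $\mathcal T\ne\emptyset$, then outside a lower-dimensional subset of the nondegenerate instances with the given partition, the solution lies in the field of the data. For rational data outside this subset, it has polynomial size and is computable exactly in polynomial time (Theorem 3.7). The same holds in SDO (Theorem 4.3).
- If $\mathcal T=\emptyset$, the generic solution has an explicit degree, which is at least $2^{|\mathcal R|}$ (Theorem 4.1).
- Outside a set of codimension two in the space of data, every instance with interior points that fails strict complementarity is nondegenerate and is covered by the first result (Proposition 4.2).

To our knowledge, the rationality, size and complexity statements are new. The rationality proof follows a classical principle: a general consistent overdetermined system has only one solution, as happens for resultants [7]. The resulting formulas may have exponential degree, so the size bound is the main difficulty. For it we adapt an auxiliary polynomial construction that Habegger [9] used for plane curves, and we count solutions by bidegrees as in [19]. The additional observation is that $\mathcal T\ne\emptyset$ makes two consecutive bidegrees available. Whichever is larger controls the size of either the primal or the dual solution.

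Section 2 attaches an algebraic variety to each partition, and Section 3 proves the main theorem. Section 4 treats strict complementarity, degeneracy, condition numbers and SDO. Section 5 shows that genericity is needed, and Section 6 concludes.

A rational vector has *size* at most $L\geq 1$ if it can be written with a common denominator and numerators of absolute value at most $2^L$. We write $\mathrm{poly}(\cdot)$ for a polynomial bound with absolute constants. The *norm* of a polynomial is the sum of the absolute values of its coefficients. We put $R_i:=\mathrm{diag}(1,-1,\dots,-1)$.

## 2. Preliminaries

We work under two assumptions.

**Assumption 1.** $A$ has rank $m$, where $1\le m<n$, and both (P) and (D) have feasible points in the interior of $\mathcal L$.

**Assumption 2.** No $n_i$ equals $2$.

Assumption 2 loses nothing, since a rational linear map identifies $\mathbb L^2$ with $\mathbb L^1\times\mathbb L^1$.

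### 2.1. Optimal partition and nondegeneracy

A feasible $(x,y,s)$ is optimal if and only if $x^Ts=0$. Every pair $x,s\in\mathcal L$ with $x^Ts=0$ has a *type*, which places each index $i$ in one of six sets. In the table, "bd" means a nonzero boundary point, which requires $n_i\ge3$.

| | $\mathcal B$ | $\mathcal N$ | $\mathcal R$ | $\mathcal T_1$ | $\mathcal T_2$ | $\mathcal T_3$ |
|---|---|---|---|---|---|---|
| $x^i$ | interior | $0$ | bd | $0$ | bd | $0$ |
| $s^i$ | $0$ | interior | bd | $0$ | $0$ | bd |

For $i\in\mathcal R$, the vector $s^i$ is a positive multiple of $R_ix^i$. The *optimal partition* [4] is the type of a solution in the relative interior of the optimal set. Strict complementarity means that $\mathcal T:=\mathcal T_1\cup\mathcal T_2\cup\mathcal T_3$ is empty.

For $u\in\mathcal L$, let $\Lambda(u)$ be the span of $\{w\in\mathcal L\mid u^Tw=0\}$. Its $i$th factor is $\{0\}$, $\mathbb RR_iu^i$ or $\mathbb R^{n_i}$ according as $u^i$ is interior, bd or zero. An instance is *nondegenerate* [1] if it has an optimal solution with
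$$\mathrm{Range}(A^T)\cap\Lambda(x^*)=\{0\},\qquad\mathrm{Ker}(A)\cap\Lambda(s^*)=\{0\}.\tag{1}$$
By a separation argument, (1) implies that interior feasible points exist. It also implies that the optimal solution is unique, because $x^*$ and $y^*$ are the only solutions of the linear systems
$$Ax=b,\ \ x\in\Lambda(s^*)\qquad\text{and}\qquad c-A^Ty\in\Lambda(x^*).\tag{2}$$

### 2.2. The variety of a partition

Fix a partition $\pi$ and let $Q_i:=\{u\in\mathbb C^{n_i}\mid u^TR_iu=0\}$. Define $Z=Z_\pi\subset\mathbb C^n\times\mathbb C^n$ as the product of the following factors:
$$\mathbb C^{n_i}\times0\ \ (\mathcal B),\qquad0\times\mathbb C^{n_i}\ \ (\mathcal N),\qquad\{(\alpha u,\alpha'R_iu)\mid u\in Q_i,\ \alpha,\alpha'\in\mathbb C\}\ \ (\mathcal R),$$
$$0\times0\ \ (\mathcal T_1),\qquad Q_i\times0\ \ (\mathcal T_2),\qquad0\times Q_i\ \ (\mathcal T_3).$$
Its dimension is $k=n-\delta$, where $\delta:=|\mathcal T_2|+|\mathcal T_3|+\sum_{i\in\mathcal T_1}n_i$. Its projections to $x$ and to $s$ have dimensions
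$$k_x=\sum_{i\in\mathcal B}n_i+\sum_{i\in\mathcal R\cup\mathcal T_2}(n_i-1),\qquad k_s=\sum_{i\in\mathcal N}n_i+\sum_{i\in\mathcal R\cup\mathcal T_3}(n_i-1).$$
A pair of type $\pi$ has $\dim\Lambda(x)=n-k_x$ and $\dim\Lambda(s)=n-k_s$. Hence (1) holds for some $A$, and then for general $A$, exactly when
$$k_x\ge m,\qquad k_s\ge n-m.$$
We call such partitions *admissible*. These inequalities also appear in [16, Section 5].

**Lemma 2.1.** *Every partition satisfies* (Z1). *An admissible partition with $\mathcal T\ne\emptyset$ also satisfies* (Z2) *and* (Z3).

- **(Z1)** *$Z$ is invariant under separate scalings of $x$ and $s$, and $x^Ts=0$ on $Z$. It is the closure of the image of a polynomial map $\psi$ with integer coefficients. The degree of $Z$ and the norms of the coordinates of $\psi$ are at most $2^{O(n\log n)}$.*
- **(Z2)** *$k<n$, $k_x\ge m$ and $k_s\ge n-m$.*
- **(Z3)** *$x^Ts'$ does not vanish identically for $(x,s),(x',s')\in Z$.*

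*Proof.* The map
$$t\mapsto\Big(t_1^2+\sum_{l\ge2}t_l^2,\ \ t_1^2-\sum_{l\ge2}t_l^2,\ \ 2t_1t_2,\ \dots,\ 2t_1t_{n_i-1}\Big)$$
has dense image in $Q_i$. It yields a map $\psi$ of degree at most three, so $\deg Z\le3^n$. Property (Z2) is immediate. Finally, $0\le k_x+k_s-n=\sum_{i\in\mathcal R}(n_i-2)-\delta$, so $\mathcal R\ne\emptyset$. Since $Q_i$ spans $\mathbb C^{n_i}$ for $i\in\mathcal R$, (Z3) follows. ∎

By (Z1), $Z$ is irreducible and defined over $\mathbb Q$. The real pairs of type $\pi$ form a $k$-dimensional manifold $Z^+\subset Z$ in which rational points are dense.

For admissible $\pi$, let $\mathcal S_\pi$ be the set of nondegenerate instances with optimal partition $\pi$. The map
$$(A,x,s,y)\mapsto(A,\ Ax,\ A^Ty+s)\tag{3}$$
sends an open dense subset of $\mathbb R^{m\times n}\times Z^+\times\mathbb R^m$ bijectively onto $\mathcal S_\pi$. Thus $\mathcal S_\pi$ has codimension $\delta$ in the space of data.

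Suppose that a polynomial $\Phi(A,x,s)$ is not identically zero on $\mathbb C^{m\times n}\times Z$. Then the instances in $\mathcal S_\pi$ with $\Phi(A,x^*,s^*)=0$ lie in an algebraic set of dimension less than $\dim\mathcal S_\pi$, and the remaining rational instances are dense in $\mathcal S_\pi$. This is the sense in which our results are generic.

### 2.3. Algebraic tools

We use the following standard facts. The degree of a reducible variety is the sum of the degrees of its components.

- **(F1)** [10] We have $\deg(V\cap W)\le\deg V\deg W$, and linear projections do not increase the degree. An affine variety of degree $D$ is the zero set of polynomials of degree at most $D$.
- **(F2)** [6, Chapter 12] Let $W\subset\mathbb P^{n-1}\times\mathbb P^{n-1}$ be irreducible of dimension $a+a'$, and let $h_1,h_2$ be the two hyperplane classes. A section of $W$ by $a$ hyperplanes of the first factor and $a'$ of the second has at most $h_1^ah_2^{a'}[W]$ isolated points.
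- **(F3)** [11] Let a connected complex algebraic group act transitively on a variety. A general translate of one subvariety meets another transversally in finitely many points if their dimensions are complementary. It misses the other if the dimensions add up to less.
- **(F4)** (Siegel's lemma [3, Lemma 2.9.1]) A system of $N'<N$ homogeneous linear equations in $N$ unknowns, with integer coefficients bounded by $H\ge1$, has a nonzero integer solution bounded by $(NH)^{N'/(N-N')}$.

## 3. Exact solutions without strict complementarity

In this section $\pi$ is admissible and $\mathcal T\ne\emptyset$. We use only properties (Z1)–(Z3) of $Z$.

### 3.1. Rationality

**Lemma 3.1.** *There is a polynomial $\Phi_0(A,x,s)$ of degree at most $2^{O(n\log n)}$, not identically zero on $\mathbb C^{m\times n}\times Z$, with the following property. If $A$ has rank $m$, $(x,s)\in Z$ and $\Phi_0(A,x,s)\ne0$, then $(x,s)$ is the only point $(x',s')\in Z$ with*
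$$A(x'-x)=0,\qquad s'-s\in\mathrm{Range}(A^T).\tag{4}$$

*Proof.* Call $(A,z)$ *bad* if $A$ has rank $m$ and (4) has a solution $z'=(x',s')\in Z$ other than $z=(x,s)$. We first show that the bad points are not Zariski dense. We may restrict $z$ to the dense open subset of $Z$ where the fibers of the two projections have dimensions $k-k_x$ and $k-k_s$. Put $u:=x'-x$ and $w:=s'-s$, and count the triples $(A,z,z')$.

Suppose that $u\ne0$ and $w\ne0$. Then (4) gives
$$0=u^Tw=-x^Ts'-x'^Ts.$$
This does not hold identically on $Z\times Z$, because scaling $x$ alone would contradict (Z3). So the pairs $(z,z')$ form a set of dimension at most $2k-1$. For each pair, the row space of $A$ must contain $w$ and lie in $u^\perp$. This condition has codimension
$$m(n-m)-(m-1)(n-m-1)=n-1.$$

If $u=0$ and $w\ne0$, the pairs have dimension at most $2k-k_x\le2k-m$, and the condition on $A$ has codimension $n-m$. If $u\ne0$ and $w=0$, the pairs have dimension at most $2k-k_s\le2k-n+m$, and the condition on $A$ has codimension $m$.

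In every case the triples have dimension at most $mn+2k-n<mn+k$. Hence the bad points are not dense.

Now consider the variety of all $(A,z,z',\eta)$ with $z,z'\in Z$, $Au=0$ and $w=A^T\eta$. By (F1), its degree is at most $2^{m+n}(\deg Z)^2$. The closure of the bad set is the closure of the projection of some of its components, so (F1) provides $\Phi_0$. ∎

### 3.2. Size of the optimal solution

Let $\mathbb PZ\subset\mathbb P^{n-1}\times\mathbb P^{n-1}$ be the variety of dimension $k-2$ defined by $Z$. Its bidegrees are
$$d_j:=h_1^{j-1}h_2^{k-j-1}[\mathbb PZ],\qquad1\le j\le k-1.$$
For an $n\times n$ matrix $g$ with adjugate $\mathrm{adj}(g)$, define $k$ linear forms on $Z$ by
$$\xi_l:=(gx)_l\quad(1\le l\le j),\qquad\xi_{j+l}:=(\mathrm{adj}(g)^Ts)_{n+1-l}\quad(1\le l\le k-j).\tag{5}$$
The next lemma needs only (Z1), $k\le n$ and $k_x,k_s\ge1$.

**Lemma 3.2.** *Let $1\le j\le k-1$.*

*(a) If $j$ linear forms in $x$ and $k-j$ linear forms in $s$ are algebraically independent on $Z$, then the function field $\mathbb C(Z)$ has degree at most $d_j$ over the field they generate.*

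*(b) If $d_j>0$, then for $g$ in a nonempty Zariski open set the forms (5) are algebraically independent, and this degree equals $d_j$.*

*Proof.* (a) The forms define a map $Z\to\mathbb C^k$, and the degree is the number of points in a general fiber. Replace the equations of this fiber by the conditions that each of the two groups of forms is proportional to its prescribed value. This gives a section of $\mathbb PZ$ by $j-1$ and $k-j-1$ hyperplanes. By the scaling invariance of $Z$, the fiber is in bijection with the open part of this section on which neither group vanishes. Now apply (F2).

(b) The group $GL_n$ acts transitively by $(x,s)\mapsto(gx,g^{-T}s)$ on the variety $F:=\{([x],[s])\mid x^Ts=0\}$. This variety has dimension $2n-3$ and contains $\mathbb PZ$. Put
$$V:=F\cap\{x_1=\dots=x_j,\ \ s_{n-k+j+1}=\dots=s_n\},\qquad V':=V\cap\{x_1s_n=0\}.$$
The form $x^Ts$ is nonzero at $(e_n,\mathbf 1)$ and at $(\mathbf 1,e_1)$, where $\mathbf 1$ is the all-ones vector and $e_l$ is a coordinate vector. Both points satisfy the linear equations of $V$. The first has $x_1=0$, and the second has $s_n=0$. Hence $V$ is a reduced complete intersection of dimension $2n-k-1$, and $\dim V'\le2n-k-2$.

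By (F3), a general translate of $\mathbb PZ$ misses $V'$ and meets $V$ transversally in $d_j$ points. These give $d_j$ isolated points in the fiber $\xi=\mathbf 1$. So $\xi:Z\to\mathbb C^k$ is dominant, and since its target is smooth, its degree is at least $d_j$. Part (a) gives equality. ∎

The forms (5) will be functions of the data when $j\le m$ and $k-j\le n-m$. Because $k<n$, both $j=m-1$ and $j=m$ qualify. We now choose between them.

**Lemma 3.3.** *There are $j\in\{m-1,m\}$, a matrix $g_0$ with entries algebraically independent over $\mathbb Q$, and a choice of one of the vectors $x$ and $s$ with the following properties. The forms (5) at $g_0$ are algebraically independent on $Z$. Every coordinate $\zeta$ of the chosen vector satisfies on $Z$ an irreducible equation $P(\xi,\zeta)=0$ with*
$$1\le d:=\deg_\zeta P\le\deg Z,\qquad\deg_\xi P\le2d,$$
*where $\deg_\xi$ is the total degree in $\xi$.*

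*Proof.* General fibers of both projections of $Z$ contain lines, so $k-k_x\ge1$ and $k-k_s\ge1$. By (Z2),
$$1\le k-k_s\le m-1,\qquad m\le k_x\le k-1.$$
Thus $d_{m-1}$ and $d_m$ are defined.

Next we show that $d_m\ge1$. Choose $k-k_s$ coordinates of $x$ that form a transcendence basis of $\mathbb C(Z)$ over $\mathbb C(s)$. Extend them to $m\le k_x$ algebraically independent coordinates of $x$. Coordinates of $s$ complete these to a transcendence basis of $\mathbb C(Z)$, so Lemma 3.2(a) gives $d_m\ge1$.

If $d_{m-1}\ge d_m$, choose $j=m-1$ and the vector $x$. Otherwise choose $j=m$ and the vector $s$. Take $g_0$ with algebraically independent entries in the open set of Lemma 3.2(b). Let $P$ generate the ideal of relations between $\xi$ and $\zeta$, and put $\ell:=[\mathbb C(Z):\mathbb C(\xi,\zeta)]$. Then $\ell d=d_j\le\deg Z$.

The forms $\xi$ fall into two groups, those in $x$ and those in $s$. Let $d'>0$ be the total degree of $P$ in one group. After a general linear change within that group, $d'$ is the degree of $P$ in a single form. Replace this form by $\zeta$. The resulting $k$ forms are algebraically independent, and $\mathbb C(Z)$ has degree $\ell d'$ over the field they generate.

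By our choice of the vector, exactly $m-1$ or $m$ of the resulting forms are forms in $x$. Lemma 3.2(a) therefore gives
$$\ell d'\le\max\{d_{m-1},d_m\}=\ell d.$$
Adding the bounds for the two groups proves $\deg_\xi P\le2d$. ∎

The degree $d$ may be exponential in $n$. What matters is that $\deg_\xi P/d$ is bounded.

**Lemma 3.4.** *Let $\zeta$ and $d$ be as in Lemma 3.3, and put $D:=16kd$ and $D':=8n^3D$. There are $U,U'\in\mathbb Z[g,\xi,\zeta]$ of degree at most $D'$ in $g$, at most $D$ in $\xi$ and less than $d$ in $\zeta$, with norms at most $2^{O(dn^2\log n)}$, such that after substituting (5),*
$$U\,\zeta^{4d}=U'\quad\text{on }\mathbb C^{n\times n}\times Z,\tag{6}$$
*and $U$ is not identically zero there.*

*Proof.* Put $M:=\binom{D+k}{k}$. The polynomials of degree at most $D$ in $\xi$ and less than $5d$ in $\zeta$ form a space of dimension $5dM$. By Lemma 3.3, the multiples of $P$ in this space have dimension at least
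$$4d\binom{D-2d+k}{k}\ge4dM\Big(1-\frac{2dk}{D}\Big)=\frac72\,dM.$$
So at $g=g_0$, these polynomials define a space of functions on $Z$ of dimension at most $\frac32dM$.

Regard the $2dM$ coefficients of $U$ and $U'$ with respect to $(\xi,\zeta)$ as unknowns. Substitute $(x,s)=\psi(t)$ in (6) and compare the coefficients of the monomials in $t$. This gives a homogeneous linear system over $\mathbb Z[g]$. Its entries have degree at most $nD$ and norm at most
$$H=2^{O((D+5d)n\log n)}=2^{O(dn^2\log n)}.$$
Its rank over $\mathbb Q(g)$ equals its rank at $g_0$, which is at most $\frac32dM$. We keep only a maximal independent set of equations.

Now let each unknown be a polynomial of degree at most $D'$ in the $n^2$ entries of $g$, and compare coefficients in $g$. There are $N:=2dM\binom{D'+n^2}{n^2}$ integer unknowns. The number of equations is at most
$$\frac32\,dM\binom{D'+nD+n^2}{n^2}\le\frac34\Big(1+\frac{nD}{D'}\Big)^{n^2}N\le\frac34\exp(1/8)\,N<\frac78N.$$
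By (F4), there is a nonzero integer solution bounded by $(NH)^7$. Since $\log N=O(n^2\log(nd))$, the norms of $U$ and $U'$ are as claimed.

Suppose that $U$ vanishes on $\mathbb C^{n\times n}\times Z$. Then so does $U'$, and at $g_0$ both are multiples of $P$. They have degree less than $d$ in $\zeta$, so both are zero at $g_0$. The entries of $g_0$ are algebraically independent, so $U=U'=0$, a contradiction. ∎

**Lemma 3.5.** *There is a polynomial $\Phi_1(A,x,s)$ of degree at most $2^{O(n\log n)}$, not identically zero on $\mathbb C^{m\times n}\times Z$, with the following property. Let an instance in $\mathcal S_\pi$ have rational data of size $L$ and a rational optimal solution with $\Phi_1(A,x^*,s^*)\ne0$. Then that solution has size $\mathrm{poly}(n,L)$.*

*Proof.* Write $g=\binom AE$, where $E$ has $n-m$ rows. Fix a coordinate $\zeta$ of the vector chosen in Lemma 3.3. After substituting (5), $U$ is a polynomial in $E$ whose coefficients are polynomials in $(A,x,s)$. One of these coefficients, $\Phi_\zeta$, is not identically zero on $\mathbb C^{m\times n}\times Z$. Let $\Phi_1$ be the product of the $\Phi_\zeta$. Its degree is $O(n^5\deg Z)$, and it is not identically zero because $Z$ is irreducible.

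At the given solution, $U$ is a nonzero polynomial in $E$ of degree at most $D'+nD$. Hence it is nonzero at some integer matrix $E$ with entries between $0$ and $D'+nD$. This matrix has size $O(n\log n)$.

For this $g$, the values of the forms (5) can be read from the data. The first $j\le m$ of them are coordinates of $b$. The last $n-m$ coordinates of $\mathrm{adj}(g)^TA^Ty^*$ vanish, because $A\,\mathrm{adj}(g)=\det(g)(I_m\ \ 0)$. Since $k-j\le n-m$, the other forms are therefore coordinates of $\mathrm{adj}(g)^Tc$.

Thus $U$ and $U'$ become integer polynomials of degree $O(dn^4)$ in $(A,E,b,c)$, of degree less than $d$ in $\zeta$, and of norm at most $2^{O(dn^2\log n)}$. Let $h$ be the base-two logarithm of the larger of the absolute values of the numerator and denominator of $\zeta$ in lowest terms. By (6), $\zeta^{4d}=U'/U$. Clearing denominators in this quotient gives
$$4d\,h\le(d-1)h+O\big(dn^4(L+n\log n)\big).$$
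We divide by $d$ and obtain
$$h=O\big(n^4(L+n\log n)\big).$$

So one of $x^*$ and $s^*$ has size $\mathrm{poly}(n,L)$. The rest of the optimal solution is the unique solution of linear systems of polynomial size, namely (2) and $A^Ty+s=c$. ∎

### 3.3. Rounding to the optimal solution

For $0<\varepsilon\le1$, call $(x,y,s)$ an *$\varepsilon$-solution* if $x,s\in\mathcal L$ and
$$\|Ax-b\|_\infty\le\varepsilon,\qquad\|A^Ty+s-c\|_\infty\le\varepsilon,\qquad c^Tx-b^Ty\le\varepsilon.$$
The central solution with parameter $\mu\le 1/p$ is feasible and has duality gap $p\mu$, so it is a $p\mu$-solution.

**Lemma 3.6.** *Let a nondegenerate instance have rational data and a rational optimal solution, both of size at most $K$. Then every $\varepsilon$-solution is within distance $2^{\mathrm{poly}(n,K)}\sqrt\varepsilon$ of the optimal solution.*

*Proof.* Let $C$ denote various bounds of the form $2^{\mathrm{poly}(n,K)}$. We have
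$$x^Ts^*+s^Tx^*=c^Tx-b^Ty-(Ax-b)^Ty^*+(A^Ty+s-c)^Tx^*\le C\varepsilon,$$
and both terms on the left are nonnegative.

We claim that, for $u\in\{x^*,s^*\}$ and $w\in\mathcal L$,
$$\mathrm{dist}(w,\Lambda(u))^2\le C\,\|w\|\,u^Tw.\tag{7}$$
It suffices to treat one block with $u\ne0$. If $u$ is interior, put $\lambda:=u_1-\|u_{2:n_i}\|$. Then $\lambda\ge1/C$ because $u^TR_iu$ is a positive rational number of polynomial size. Also $u^Tw\ge\lambda w_1$, so $\|w\|^2\le2w_1u^Tw/\lambda$. If $u=u_1(1;\omega)$ with $\|\omega\|=1$, then $u_1\ge1/C$ and
$$\|w-w_1(1;-\omega)\|^2\le2w_1^2+2w_1\omega^Tw_{2:n_i}=2w_1u^Tw/u_1.$$
This proves (7).

By (1), $A$ is injective on $\Lambda(s^*)$, and $A^T$ is injective modulo $\Lambda(x^*)$. These are rational linear maps of polynomial size. Hence, for all $v$ and $\eta$,
$$\|v\|\le C\big(\|Av\|+\mathrm{dist}(v,\Lambda(s^*))\big),\qquad\|\eta\|\le C\,\mathrm{dist}(A^T\eta,\Lambda(x^*)).$$
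Taking $v=x-x^*$ and $\eta=y^*-y$ and using (7), we get
$$\|x-x^*\|\le C\big(\varepsilon+\sqrt{\|x\|\varepsilon}\big),\qquad\|y-y^*\|+\|s-s^*\|\le C\big(\varepsilon+\sqrt{\|s\|\varepsilon}\big).$$
Finally, use $\|x\|\le C+\|x-x^*\|$ and $C\sqrt{a\varepsilon}\le(a+C^2\varepsilon)/2$ with $a=\|x-x^*\|$, and argue likewise for $s$. ∎

We can now state the main result.

**Theorem 3.7.** *Let $\pi$ be an admissible partition with $\mathcal T\ne\emptyset$. There is a polynomial $\Phi$ of degree at most $2^{O(n\log n)}$, not identically zero on $\mathbb C^{m\times n}\times Z_\pi$, such that every nondegenerate instance with optimal partition $\pi$ and $\Phi(A,x^*,s^*)\ne0$ has the following properties.*

*(a) The coordinates of $(x^*,y^*,s^*)$ lie in the field generated by the entries of $(A,b,c)$.*

*(b) If the data are rational of size $L$, then $(x^*,y^*,s^*)$ is rational of size $K=\mathrm{poly}(n,L)$.*

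*(c) In that case there is a threshold $2^{-\mathrm{poly}(n,L)}$ such that, for every $\varepsilon$ below it, rounding each coordinate of any $\varepsilon$-solution to the nearest fraction with denominator at most $2^K$ gives $(x^*,y^*,s^*)$. A deterministic algorithm that is given only $(A,b,c)$ and the cone dimensions computes this solution in time $\mathrm{poly}(n,L)$.*

*Proof.* Put $\Phi:=\Phi_0\Phi_1$. Consider any automorphism of $\mathbb C$ that fixes the data. Since $Z$ is defined over $\mathbb Q$, it sends $(x^*,s^*)$ to a point of $Z$ that satisfies (4). By Lemma 3.1, it fixes $(x^*,s^*)$, and hence also $y^*$. This proves (a), and (b) follows from Lemma 3.5.

For (c), Lemma 3.6 gives a threshold below which every $\varepsilon$-solution is at distance less than $2^{-2K-1}$ from the optimal solution. Distinct fractions with denominators at most $2^K$ differ by at least $2^{-2K}$. So rounding is exact, and continued fractions carry it out in polynomial time [8, Section 5.1].

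It remains to find an $\varepsilon$-solution for $\varepsilon=2^{-\mathrm{poly}(n,L)}$. These solutions form a closed convex set. By Lemma 3.6, it lies in the ball of radius $2^{\mathrm{poly}(n,L)}$ about the origin. It contains the ball of radius $\tau/2$ about $(x^*+\tau e,y^*,s^*+\tau e)$, where every block of $e$ is $(1;0)$ and $\tau=2^{-\mathrm{poly}(n,L)}$.

Membership in $\mathbb L^{n_i}$ is equivalent to positive semidefiniteness of an arrow matrix [1]. Gaussian elimination therefore gives a polynomial-time separation oracle, and the ellipsoid method [8, Theorem 3.2.1] finds an $\varepsilon$-solution in polynomial time. ∎

**Remark 1.** The algorithm needs neither $\pi$ nor $\Phi$. Its output can be checked for optimality in rational arithmetic, so on an exceptional instance it either succeeds or reports failure. On success with a nondegenerate instance, the type of the output is the optimal partition, including the split of $\mathcal T$ into $\mathcal T_1$, $\mathcal T_2$ and $\mathcal T_3$.

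## 4. Discussion

### 4.1. Algebraic degree under strict complementarity

For an admissible partition with $\mathcal T=\emptyset$, define
$$\Delta:=2^{|\mathcal R|}\cdot\#\Big\{(l_i)_{i\in\mathcal R}\in\mathbb Z^{\mathcal R}\ \Big|\ 1\le l_i\le n_i-1,\ \ \sum_{i\in\mathcal R}l_i=m-\sum_{i\in\mathcal B}n_i\Big\}.$$
Admissibility says exactly that this set is nonempty, so $\Delta\ge2^{|\mathcal R|}$.

**Theorem 4.1.** *Let $\pi$ be admissible with $\mathcal T=\emptyset$. If the data of an instance in $\mathcal S_\pi$ are algebraically independent over $\mathbb Q$, then its optimal solution generates an extension of degree $\Delta$ of the field of the data. The same holds for a dense set of rational instances in $\mathcal S_\pi$.*

*Proof.* If $\mathcal R=\emptyset$, then $\Delta=1$ and (2) gives the claim. Otherwise $k=n$, and (3) maps the irreducible variety $\mathbb C^{m\times n}\times Z\times\mathbb C^m$ to a space of the same dimension. Let $A$ consist of the first $m$ rows of a general $g$. Then a fiber of (3) is a fiber of the forms (5) with $j=m$. By Lemma 3.2, the map has degree $d_m$, provided that $d_m>0$.

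The polynomial $\sum_jd_jt^j$ encodes the multidegree of $Z$, which is multiplicative over products [14, Chapter 8]. A block in $\mathcal B$ contributes $t^{n_i}$, and a block in $\mathcal N$ contributes $1$. A block in $\mathcal R$ projectivizes to a quadric of $\mathbb P^{n_i-1}$ embedded diagonally, so it contributes $2(t+\dots+t^{n_i-1})$. Hence $d_m=\Delta$.

Algebraically independent data correspond to a generic point over $\mathbb Q$, which proves the first claim. For the second, note that $\mathcal S_\pi$ is open by invariance of domain. Apply Hilbert's irreducibility theorem to the minimal polynomial of a primitive element; the irreducible rational specializations are dense [12, Chapter 9]. ∎

Dropping the limits $l_i\le n_i-1$ gives the bound of Nie and Ranestad [18, Section 3.3]. These limits matter even in some cases where equality is asserted there. For $m=4$ and two cones of dimension three, the degree is $4$, the number of intersection points of two conics, whereas the bound is $12$.

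Theorems 3.7 and 4.1 answer our question for generic nondegenerate instances: **the solution lies in the field of the data exactly when $\mathcal R=\emptyset$ or $\mathcal T\ne\emptyset$.**

### 4.2. Nondegeneracy is typical when strict complementarity fails

Whenever some admissible partition has $\delta=1$, the instances that fail strict complementarity include a set of codimension one. The next result shows that Theorem 3.7 covers almost all of them.

**Proposition 4.2.** *Fix $m$ and $n_1,\dots,n_p$. Outside an algebraic set of codimension at least two in the space of data, every instance that satisfies Assumption 1 and fails strict complementarity is nondegenerate and satisfies the condition $\Phi\ne0$ of Theorem 3.7.*

*Proof.* Let $(x,y,s)$ lie in the relative interior of the optimal set, and let $\pi$ be its type. The data are the image under (3) of a point of $\mathbb C^{m\times n}\times Z_\pi\times\mathbb C^m$. The dimension of this variety is $\delta$ less than that of the space of data. We may therefore discard all $\pi$ with $\delta\ge2$, and any proper subvariety when $\delta=1$.

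Let $\delta=1$. If $\pi$ is admissible, we discard the zeros of $\Phi$ and the points where (1) fails, which are given by the vanishing of minors.

Otherwise, by primal–dual symmetry, assume that $k_x<m$. Since $\delta=1$, the point $s$ is a smooth point of the relative boundary of the face $\{w\in\mathcal L\mid x^Tw=0\}$. Let $\Lambda'\subset\Lambda(x)$ be the tangent hyperplane there. It has dimension $n-k_x-1\ge n-m$, and it is spanned by vectors that depend polynomially on $(x,s)$. After discarding a proper subvariety, we have $\mathrm{Range}(A^T)+\Lambda'=\mathbb R^n$.

Hence $\mathrm{Range}(A^T)\cap\Lambda(x)$ contains a vector outside $\Lambda'$. A small step along this vector or its negative moves $s$ into the relative interior of the face and preserves optimality. This gives a strictly complementary solution, a contradiction. ∎

### 4.3. Condition numbers

The region of quadratic convergence in [16] depends on constants $\sigma_1,\sigma_2,\sigma_3,\beta_1,\kappa$ and an exponent $\gamma$. It is noted there that $\sigma_1$ can be doubly exponentially small, and that no upper bounds on $\beta_1$ or $\kappa$ were available.

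For the rational instances of Theorem 3.7, Lemma 3.6 gives $\gamma=1/2$ and $\kappa\le2^{\mathrm{poly}(n,L)}$ when $p\mu\le1$. The constants $\sigma_1$ and $\sigma_2$ are positive eigenvalues of blocks of $x^*+s^*$, and $\sigma_3$ is the norm of the solution. The constant $\beta_1$ bounds the inverse of a Jacobian that is nonsingular by [16, Lemma 3.5] and rational of polynomial size by Theorem 3.7(b). So $\sigma_1^{-1}$, $\sigma_2^{-1}$, $\sigma_3$ and $\beta_1$ are also at most $2^{\mathrm{poly}(n,L)}$.

### 4.4. Semidefinite optimization

Consider SDO with symmetric matrices of order $\nu$, and put $n:=\nu(\nu+1)/2$. Let $x$ list the entries $X_{ij}$ with $i\le j$. Let $s$ list the entries $S_{ij}$ with the off-diagonal ones doubled, so that $x^Ts=\mathrm{tr}(XS)$. Nondegeneracy [2] is condition (1) with $\Lambda(X)=\{W\mid XW=0\}$.

The role of the partition is played by the ranks $(r,r')$ of $X^*$ and $S^*$. Put $J:=\mathrm{diag}(I_r,0)$ and $J':=\mathrm{diag}(0,I_{r'})$, and let $Z$ be the closure of the image of
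$$\psi(G,\alpha,\alpha'):=\big(\alpha\,GJG^T,\ \ \alpha'\,\mathrm{adj}(G)^TJ'\,\mathrm{adj}(G)\big).$$
It contains all pairs with $XS=0$ and ranks $(r,r')$.

**Theorem 4.3.** *Theorem 3.7 holds for SDO, with this $Z$, for all ranks with $r+r'<\nu$ that occur in a nondegenerate instance.*

*Proof.* The map $\psi$ has degree less than $2\nu$, so $\deg Z\le(2\nu)^n$, and (Z1) holds. The dimensions are
$$k=n-\binom{\nu-r-r'+1}2,\qquad k_x=n-\binom{\nu-r+1}2,\qquad k_s=n-\binom{\nu-r'+1}2.$$
Thus $r+r'<\nu$ and (1) give (Z2). In particular $r,r'\ge1$, so both projections of $Z$ span the whole space, which gives (Z3). Lemmas 3.1–3.5 now apply without change.

It remains to check (7). Let $X,W\succeq0$ with $X\ne0$. Let $\Pi$ be the orthogonal projector onto the range of $X$, and let $\lambda$ be the least positive eigenvalue of $X$. In the Frobenius norm,
$$\mathrm{dist}(W,\Lambda(X))^2\le2\|\Pi W\|^2\le2\|W\|\,\mathrm{tr}(\Pi W)\le2\|W\|\,\mathrm{tr}(XW)/\lambda.$$
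If $X$ is rational of size $K$, its characteristic polynomial shows that $\lambda\ge2^{-\mathrm{poly}(n,K)}$. The rest of Section 3.3 applies with the identity matrix as $e$. ∎

## 5. Examples

The condition $\Phi\ne0$ cannot be dropped from part (a) of Theorem 3.7. It cannot be dropped from part (b) either, even when the solution is rational.

**Example 5.1.** Let $a,b\in\mathbb R^2$ be linearly independent, put $\alpha:=a^Tb/\|b\|$, and consider
$$\max\{b^Ty\mid(1;y)\in\mathbb L^3,\ \ \alpha-a^Ty\ge0\}.$$
The solution is $y^*=b/\|b\|$, with $\mathcal R=\{1\}$ and $\mathcal T_1=\{2\}$, and (1) holds. If $\alpha\ne0$, then $y^*=\alpha b/(a^Tb)$ lies in the field of the data.

If $\alpha=0$, the conjugate point $-y^*$ also satisfies the weakly active constraint with equality, so the uniqueness in Lemma 3.1 fails. For $a=(1,-1)$ and $b=(1,1)$, the data are rational and the solution is irrational. Problem (40) of [16] is another exceptional instance.

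**Example 5.2.** Khachiyan's example [20] can be written as
$$\max\{-y_q\mid(y_i+1,\ y_i-1,\ 2y_{i-1})\in\mathbb L^3,\ \ i=1,\dots,q\},\qquad y_0:=2.$$
The constraints say $y_i\ge y_{i-1}^2$, so $y_q^*=2^{2^q}$, and all blocks lie in $\mathcal R$. The second condition in (1) holds because the constraint gradients are linearly independent. The first holds because the first two coordinates of each block differ by a nonzero constant.

Take the direct product of this problem with Example 5.1 for $a=(1,0)$ and $b=(3,4)$. The result is nondegenerate, fails strict complementarity, and has a rational solution of exponential size.

## 6. Conclusion and future studies

Among generic nondegenerate SOCO problems with $\mathcal R\ne\emptyset$, those that can be solved exactly over the field of their data are the ones that fail strict complementarity. For rational data, these generic problems have solutions of polynomial size and can be solved exactly in polynomial time.

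Our algorithm is not strongly polynomial, and we do not know whether the solution can be obtained with a number of arithmetic operations that is polynomial in $n$ alone. The theorem also says nothing about structured families that lie inside the exceptional set. It would be useful to identify such families, for example among the MaxCut relaxations studied in [5], for which the same conclusions hold.
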